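# A SHORT CONVERGENCE PROOF FOR THE CONTINUOUS PENALTY METHOD IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Introduction

The classical exterior penalty method [1] replaces a constrained problem by a sequence of unconstrained ones. Evtushenko [2] proposed following a single steepest descent trajectory while the penalty coefficient grows. His main result [2, Theorem 1] says that every trajectory approaches the solution set. It concerns smooth convex programs with a nonempty compact solution set, and it assumes the Slater condition, a strongly convex scalar penalty, and a coefficient growing at least exponentially.

The difficulty is that the trajectory need not be feasible. The objective, even with the penalty added, can lie below the optimal value, so the distance to the solution set need not decrease (see also the discussion in [3]). The earlier work takes two routes.

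1) The possible increase of the distance is bounded by an integrable function of time. In [2] the bound comes from Kuhn-Tucker multipliers, and a second multiplier argument identifies the limit points. Attouch and Czarnecki [4], and Attouch, Cabot and Czarnecki [5], use integrability conditions and Opial's lemma. Their results hold in Hilbert space and give weak convergence to a single solution.

2) The distance to a compact solution set is studied without an integrability condition. This is the closest earlier work. It is due to Baillon and Cominetti [6] (see the account in [5, Section 3.2]) and to Cabot [7], whose system is that of [2] after a change of time. In [7] and in the discrete counterparts [8, 9], feasibility and optimality are established separately, and cases are distinguished according to the value of the objective along the trajectory.

The proof below removes the difficulty before the trajectory is considered. Outside any neighborhood of the solution set, *one fixed* penalty function already exceeds the optimal value by a positive constant. Once the coefficient is large enough, the squared distance therefore falls there at a fixed rate, and one integration finishes the proof. We need no multipliers, energy estimate, subsequences of the trajectory, derivative of the distance function, or separate proof of feasibility.

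The ingredients are classical. The distance serves as a Liapunov function already in [2]. Lemma 1 is a form of the compactness argument behind the ordinary penalty method [1]. Trapping a trajectory near a level set is the standard device for the subgradient method [10, Chapter 2], and it is used in both stages of [9]. The simplification consists in applying it once, to a level set of the penalty function itself.

The Slater condition, the strong convexity of the scalar penalty and the exponential growth turn out to be unused. This generality is essentially known from [6, 7]; our contribution is the proof.

## The Problem and Basic Definitions

In the notation of [2], the problem is

$$\text{minimize } F(x)\quad\text{over}\quad X=\{x\in E_n \mid g(x)=0,\ h(x)\le 0\}. \tag{1}$$

Here $E_n$ is Euclidean $n$-space with scalar product $(\cdot,\cdot)$, $g=(g^1,\dots,g^e)$, and $h=(h^1,\dots,h^c)$. Throughout, $F$ and the $h^i$ are convex and continuously differentiable on $E_n$, and $g$ is affine.

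Convexity is a standing restriction in [2], although Theorem 1 there does not repeat it. It cannot be omitted: for $F(x)=(x^2-1)^2$ and $h(x)=x-2$, the method below stays at the nonoptimal point $x=0$ if started there.

Let $X_*$ be the solution set of (1) and $F_*$ the optimal value, and put

$$\rho(x)=\inf_{z\in X_*}\|x-z\| .$$

**Definition.** A differential system is *Lagrange stable* if, for each initial point, its solutions extend to all $t\ge0$ and admit a bound depending only on that point.

**Definition.** Such a system *converges globally* to $X_*$ if all limit points, as $t\to\infty$, of all its solutions lie in $X_*$.

## Convergence of the Exterior Point Technique

The penalty function of [2] is $P(x,\tau)=F(x)+\tau S(x)$, where

$$S(x)=\sum_{i=1}^e\Psi(|g^i(x)|)+\sum_{i=1}^c\Psi(h^i_+(x)),\qquad y_+=\max(0,y), \tag{2}$$

and $\Psi$ is twice differentiable on $[0,\infty)$ with

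$$\Psi(0)=\Psi'(0)=0,\qquad \Psi''\ge\mu>0. \tag{3}$$

By (3), the functions $\Psi(|y|)$ and $\Psi(y_+)$ are convex and continuously differentiable on the real line, the second is nondecreasing, and $\Psi(y)>0$ for $y>0$. Hence

$$S \text{ is convex and continuously differentiable},\quad S=0 \text{ on } X,\quad S>0 \text{ outside } X. \tag{4}$$

Nothing else about $S$ will be used.

Writing $P_x$ for the gradient in $x$, the method is

$$\dot x=-P_x(x,\tau(t)),\qquad x(0)=x_0. \tag{5}$$

We require only that

$$\tau(t) \text{ is continuous},\qquad \tau(t)\ge0,\qquad \tau(t)\to\infty \text{ as } t\to\infty. \tag{6}$$

The hypothesis $0<\tau\le\dot\tau$ of [2] gives $\tau(t)\ge\tau(0)e^t$, and so implies (6).

We begin with a lemma that does not involve the differential equation.

**Lemma 1.** *Let $F$ be convex and continuous, let $X_*$ be nonempty and compact, and let (4) hold. Then for each $\varepsilon>0$ there is a positive integer $k$ such that*

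$$P(x,k)>F_*+1/k\qquad\text{whenever }\rho(x)\ge\varepsilon. \tag{7}$$

*Proof.* The sets

$$M_k=\{x\mid F(x)+kS(x)\le F_*+1/k\},\qquad k=1,2,\dots,$$

are closed and convex, contain $X_*$, and decrease with $k$. A point lying in all of them has $S(x)=0$ and $F(x)\le F_*$, so it belongs to $X_*$. Thus the nested compact sets $M_k\cap\{\rho=\varepsilon\}$ have empty intersection, and one of them is empty.

For this $k$, the set $M_k$ contains no point with $\rho\ge\varepsilon$. Otherwise it would contain a segment joining that point to a point of $X_*$, and on this segment the continuous function $\rho$ would take the value $\varepsilon$. ∎

The convergence theorem now follows.

**Theorem 1.** *Let $F$ be convex and continuously differentiable, let $X_*$ be nonempty and compact, and let (4) and (6) hold. Then for every $x_0\in E_n$ system (5) has a unique solution on $[0,\infty)$, and*

$$\lim_{t\to\infty}\rho(x(t))=0 .$$

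*The system is Lagrange stable and converges globally to $X_*$. In particular, this holds under the hypotheses of [2, Theorem 1].*

*Proof.* For any $z\in X_*$ we have $P(z,\tau)=F_*$. Convexity of $P$ in $x$ therefore gives, along any solution,

$$\frac{d}{dt}\|x-z\|^2=2\big(P_x(x,\tau(t)),\,z-x\big)\le 2\big[F_*-P(x,\tau(t))\big]. \tag{8}$$

We first check existence. The right side of (5) is continuous, so a local solution exists. It is unique, because the gradient of a convex function is monotone and so the distance between two solutions cannot increase. The last expression in (8) is at most

$$2[F(z)-F(x)]\le 2(F_x(z),z-x)\le\|F_x(z)\|^2+\|x-z\|^2 .$$

Hence $\|x-z\|^2$ grows at most exponentially, and the solution extends to all $t\ge0$.

Now fix $\varepsilon>0$, take $k$ from Lemma 1, and choose $T\ge 0$ so that $\tau\ge k$ on $[T,\infty)$. Suppose that $\rho(x(t))>\varepsilon$ at some time $t>T$. Let $s$ be the least number in $[T,t]$ such that $\rho(x(\cdot))\ge\varepsilon$ throughout $[s,t]$. On this interval $P(x,\tau)\ge P(x,k)$, so by (7) the derivative in (8) is at most $-2/k$. Take for $z$ a point of $X_*$ nearest to $x(s)$, and integrate:

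$$\varepsilon^2<\rho^2(x(t))\le\|x(t)-z\|^2\le\rho^2(x(s))-\frac{2(t-s)}{k}. \tag{9}$$

In particular $\rho(x(s))>\varepsilon$. By continuity and the minimality of $s$, this forces $s=T$. Then (9) gives $t<T+k\rho^2(x(T))/2$. In other words,

$$\rho(x(t))\le\varepsilon\qquad\text{for all } t> T+k\rho^2(x(T))/2 .$$

Since $\varepsilon$ was arbitrary, $\rho(x(t))\to0$. As $X_*$ is compact, the trajectory is bounded and all its limit points lie in $X_*$. ∎

After its proof of the theorem, [2] adds that the limit points of the estimates $\tau(t)\Psi'(h^i_+(x(t)))$ are dual variables. This assertion is not part of the theorem. No proof could recover it, since it can fail under the hypotheses of [2].

To see this, take $F(x)=-x$, $h(x)=x$, $\Psi(y)=y^2/2$ and $x_0=1$. The only multiplier is $1$. The solution stays positive, the estimate is $w=\tau x$, and $\dot x=1-w$. Let $\tau=e^t\sigma(t)$, where $\sigma$ is smooth and nondecreasing, starts at $1$, doubles across each interval $I_j=[j,j+10^{-j}]$, $j\ge1$, and has zero derivative elsewhere. Then $0<\tau\le\dot\tau$, and

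$$a_j=\int_{I_j}\tau\,dt\le 10^{-j}2^je^{j+1}\to0 .$$

From $\dot x\ge-\tau x$ we get $w(j+10^{-j})\ge2e^{-a_j}w(j)$, so $w$ does not tend to $1$. Nor does it tend to infinity, since $\dot x=1-w$ and $x>0$. Being continuous and positive, $w$ has a finite limit point other than $1$.

Finally, consider the example given in [2]: minimize $x$ subject to $x=0$, with $S(x)=x^4/4$. The method is

$$\dot x=-1-\tau(t)x^3 .$$

Here $\Psi(y)=y^4/4$ violates (3), so the theorem of [2] does not apply. Condition (4) does hold, and Theorem 1 shows that $x(t)\to0$ for every initial point and every coefficient satisfying (6).
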